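\documentclass[11pt]{article}

\title{Complexity-free regression in geodesic spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathbf d}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\maketitle

\begin{abstract}
We study regression with responses in a bounded geodesic space of non-positive curvature, with no assumption on its dimension, its covering numbers or a lower bound on its curvature. For an arbitrary class of regression functions, we show that least squares satisfies the classical entropy bound up to logarithmic factors. The only entropy involved is that of the real-valued functions obtained by composing the class with $1$-Lipschitz maps. We also consider online regression against Lipschitz maps on an arbitrary metric space. We determine the worst-case minimax regret up to universal constants, and show that Hilbert space is, up to such a constant, the hardest response space.
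\end{abstract}

\section{Introduction}

This paper asks how much the geometry of the response space costs in regression, when that space has non-positive curvature in the sense of Alexandrov (an NPC space). Examples include Hilbert and hyperbolic spaces, spaces of positive-definite matrices, and the tree space of \citet{BHV01}.

\citet{Par20} showed that, for a finite class of predictors, the exponentially weighted average forecaster and its batch version keep their Euclidean guarantees in every NPC space. For infinite classes, his bounds depend on a prior, and through it on the size of the response space. He therefore raised the question of \emph{complexity-free} rates, which involve neither covering numbers of the space nor a curvature lower bound. His question concerned the simplest infinite class, the constant functions, for which regression amounts to estimating a barycenter. That case is now well understood. We obtain complexity-free rates for arbitrary classes.

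\subsection{Least squares regression}
\label{subsec:ls}

Let $(M,d)$ be an NPC space of diameter at most $1$, and let $n\ge2$. Equip $M^n$ with the metric
\[\dd^2(z,z'):=\sum_{i=1}^n d^2(z_i,z'_i).\]
We observe $Y=(Y_1,\dots,Y_n)\in M^n$ with independent coordinates. The goal is to estimate $b=(b_1,\dots,b_n)$, where $b_i$ is the barycenter of the law $\mu_i$ of $Y_i$. Given a model $\Theta\subset M^n$, a least squares estimator is any measurable $\hat\theta=\hat\theta(Y)\in\Theta$ such that
\[\dd^2(\hat\theta,Y)\le\inf_{\theta\in\Theta}\dd^2(\theta,Y)+1.\]
Typically $\Theta=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$, for a class $\mathcal F$ of maps and design points $x_i$.

For real responses, the following is a standard consequence of chaining \citep{BM93,vdG00}. Throughout, $C$ denotes a universal constant that may change from line to line.

\begin{thm}
\label{thm:classical}
Let $M=[0,1]$, and let $H(\gamma)$ be the logarithm of the $\gamma$-covering number of $\Theta$ in the supremum norm. Suppose that $b\in\Theta$ and that $r\in[n^{-1/2},1]$ satisfies
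\begin{equation}
\label{eq:entropy}
\gamma^2H(\gamma)\le nr^4\qquad\mbox{for all }\gamma\in[r^2,r].
\end{equation}
Then least squares estimators satisfy $\frac1n\esp\,\dd^2(\hat\theta,b)\le Cr^2\ln n$.
\end{thm}

In a general NPC space, the entropy of $\Theta$ can be infinite even when $\Theta$ consists of constants. Our main result, Theorem \ref{thm:main}, states that Theorem \ref{thm:classical} holds in every NPC space, with a larger power of the logarithm, when $H$ is taken to be the entropy of the real vectors
\[(\varphi(\theta_1),\dots,\varphi(\theta_n)),\qquad\theta\in\Theta,\quad\varphi:M\to[0,1]\mbox{ $1$-Lipschitz}.\]
Although $\varphi$ ranges over a very large set, this entropy is usually that of a familiar scalar class. Composition with $\varphi$ sends constants to constants, H\"older maps to H\"older functions, single-index models to single-index models, and so on.

\subsection{Related work}

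Rates for empirical barycenters were obtained under entropy conditions by \citet{ALP20}, and under a curvature lower bound by \citet{LPRS23}. The complexity-free rate $1/n$ was known for the inductive mean \citep{Stu03}. For the empirical barycenter it follows from stability arguments \citep{Esc24,BS25}, and \citet{Sch26} and \citet{BBS26} give sharp constants.

Regression with metric responses has been studied one model at a time. Examples are local polynomials and series \citep{PM19,Sch22}, total variation penalties \citep{LM21} and single-index models \citep{BM23}. These analyses use entropy conditions that involve the response space. The closest complexity-free result we know is due to \citet{Sch26}. It concerns local averaging, and assumes that the whole conditional law of the response is H\"older continuous in Wasserstein distance. Theorem \ref{thm:main} applies to any class, convex or not, and assumes nothing about how $\mu_i$ varies with $i$.

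For online nonparametric regression with real outcomes, see \citet{RS14} and \citet{GG15}. In metric spaces, \citet{Par21} analyses exponential weights over a continuum of experts using a reference measure. Our second result, Theorem \ref{thm:online}, needs no such measure.

\subsection{Organisation of the paper}

Section \ref{sec:geom} collects the geometric tools. Subsections \ref{subsec:fixed} and \ref{subsec:random} treat least squares in fixed and random design, and Subsection \ref{subsec:online} treats online regression. Examples and optimality are discussed in Subsections \ref{subsec:examples} and \ref{subsec:opt}. Proofs are in Appendix \ref{sec:proofs}.

\section{Geometric preliminaries}
\label{sec:geom}

\subsection{NPC spaces and barycenters}

Geodesics are parametrized by $[0,1]$ at constant speed, and convexity always means geodesic convexity.

\begin{defi}
An NPC space is a complete geodesic space $(M,d)$ such that, for every $p\in M$ and every geodesic $\gamma$,
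\[d^2(p,\gamma_t)\le(1-t)d^2(p,\gamma_0)+td^2(p,\gamma_1)-t(1-t)d^2(\gamma_0,\gamma_1).\]
\end{defi}

All NPC spaces below are separable and bounded. Finite products and closed convex subsets of NPC spaces are NPC, and a continuous convex function on a bounded NPC space attains its minimum \citep{Bac14}. We use three inequalities from \citet[Proposition 2.4, Corollary 2.5 and Proposition 4.4]{Stu03}. For any four points,
\begin{equation}
\label{eq:quad}
|d^2(w,y)-d^2(w',y)-d^2(w,y')+d^2(w',y')|\le2d(w,w')d(y,y').
\end{equation}
For any two geodesics $\gamma$ and $\eta$,
\begin{equation}
\label{eq:geod}
d^2(\gamma_t,\eta_t)\le(1-t)d^2(\gamma_0,\eta_0)+td^2(\gamma_1,\eta_1)-t(1-t)\big(d(\gamma_0,\gamma_1)-d(\eta_0,\eta_1)\big)^2.
\end{equation}
Finally, every probability measure $\mu$ has a unique barycenter $b_\mu$, the minimizer of $w\mapsto\int d^2(w,\cdot)\,\mathrm d\mu$, and
\begin{equation}
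\label{eq:var}
\int\big(d^2(w,\cdot)-d^2(b_\mu,\cdot)\big)\,\mathrm d\mu\ge d^2(w,b_\mu).
\end{equation}

\subsection{Network energies}

The following lemma reduces questions about energies of $M$-valued configurations to questions about ordinary electrical networks.

\begin{lem}
\label{lem:network}
Given non-negative weights $c_{vw},c_k$, indices $v_k$ and points $y_k\in M$, set, for $z\in M^n$ and $\Delta\in\R^n$,
\[E(z):=\sum_{v,w}c_{vw}d^2(z_v,z_w)+\sum_kc_kd^2(z_{v_k},y_k),\qquad
Q(\Delta):=\sum_{v,w}c_{vw}(\Delta_v-\Delta_w)^2+\sum_kc_k\Delta_{v_k}^2.\]
Let $F$ be the sum of $E$ and a convex function, and let $z^*$ minimize $F$ on a convex set $\mathcal C\subset M^n$. Then, for all $z\in\mathcal C$,
\[F(z)\ge F(z^*)+Q(\Delta),\qquad\mbox{where }\Delta_v=d(z_v,z^*_v).\]
\end{lem}

We will combine it with the rule for resistances in series: for $s,t>0$,
\begin{equation}
\label{eq:series}
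\frac{d^2(p,w)}{s+t}\le\frac{d^2(p,q)}{s}+\frac{d^2(q,w)}{t}.
\end{equation}

\subsection{Regularized variances}

For $p\in M$, $t>0$ and a probability measure $\nu$ on $M$, define
\[P_t(p,\nu):=\min_{w\in M}\left\{\int d^2(w,\cdot)\,\mathrm d\nu+\frac{d^2(w,p)}{t}\right\}.\]
This is a continuous function of $p$, and it is convex by \eqref{eq:geod}. Write $\|\nu-\nu'\|:=\sup_A|\nu(A)-\nu'(A)|$.

\begin{lem}
\label{lem:env}
Suppose that $M$ has diameter at most $1$.
\begin{enumerate}
\item If $\hat\nu$ is the empirical measure of $m$ independent draws from $\nu$, then $\esp P_t(p,\hat\nu)\ge P_t(p,\nu)-2t/m$.
\item For all $\nu,\nu'$ and $L>0$,
\[P_{(1+1/L)t}(p,\nu')\le P_t(p,\nu)+\int d^2(p,\cdot)\,\mathrm d(\nu'-\nu)+(L+1)t\|\nu-\nu'\|^2.\]
\end{enumerate}
\end{lem}

\section{Results}
\label{sec:main}

\subsection{Least squares over an arbitrary class}
\label{subsec:fixed}

We keep the notation of Subsection \ref{subsec:ls}, and set $L:=1+\lceil\log_2n\rceil$.

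\begin{defi}
The shadow of $\Theta\subset M^n$ is the set
\[\{(\varphi(\theta_1),\dots,\varphi(\theta_n)):\ \theta\in\Theta,\ \varphi:M\to[0,1]\mbox{ is $1$-Lipschitz}\}\subset[0,1]^n.\]
We denote by $H_\Theta(\gamma)$ the logarithm of the least number of closed supremum-norm balls of radius $\gamma$ that cover it.
\end{defi}

\begin{thm}
\label{thm:main}
Let $M$ be an NPC space of diameter at most $1$, let $\Theta\subset M^n$, and let $r\in[n^{-1/2},1]$ satisfy \eqref{eq:entropy} with $H=H_\Theta$. Then, for any independent $Y_1,\dots,Y_n$ and any measurable $\hat\theta=\hat\theta(Y)\in\Theta$,
\begin{equation}
\label{eq:main}
\esp\,\dd^2(\hat\theta,b)\le8L^2\,\esp\big[\dd^2(\hat\theta,Y)-\dd^2(b,Y)\big]+CL^8nr^2.
\end{equation}
In particular, if $b\in\Theta$, least squares estimators satisfy
\[\frac1n\esp\,\dd^2(\hat\theta,b)\le Cr^2\ln^8n.\]
\end{thm}

When $b\notin\Theta$, \eqref{eq:main} is an oracle inequality for least squares, since the expectation on its right-hand side is at most $1+\inf_{\theta\in\Theta}\esp[\dd^2(\theta,Y)-\dd^2(b,Y)]$.

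The proof uses the shadow only through the next lemma. It says that one can describe cheaply which coordinates of $\theta$ are close to each other, even though one cannot describe where they are.

\begin{lem}
\label{lem:part}
For every $\gamma>0$, there is a family $\mathbb A$ of partitions of $\{1,\dots,n\}$ with $\ln|\mathbb A|\le2L^2H_\Theta(\gamma)$ and the following property. For each $\theta\in\Theta$, some partition in $\mathbb A$ has at most $1+2H_\Theta(\gamma)$ cells and satisfies $d(\theta_i,\theta_{i'})\le16L\gamma$ whenever $i$ and $i'$ share a cell.
\end{lem}

For one fixed partition, the positions of the cells can be handled by stability. A union bound over the finest partitions is too costly, however, and there are no increments in $M$ to chain. We chain on information instead. At each scale, we rebuild the estimator by running an online forecaster on a sparse artificial sample. This divides its mutual information with the data by a constant, and barely increases a suitably relaxed empirical loss. After logarithmically many steps, too little information remains for the estimator to overfit.

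Chaining with mutual information appears, for real processes, in \citet{AAV18}. We also borrow replace-one stability \citep{BE02}, the use of resistances in online prediction \citep{HP06}, and ball-growing decompositions \citep{LS93}.

\subsection{Random design}
\label{subsec:random}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)\in\X\times M$, and let $f^*(x)$ be the barycenter of $Y$ given $X=x$. For a class $\mathcal F$ of measurable maps $\X\to M$, let $H_{\mathcal F}(\gamma)$ be the supremum, over $x_1,\dots,x_{2n}\in\X$, of the entropy of the shadow of $\{(f(x_i))_{i\le2n}:f\in\mathcal F\}$.

\begin{cor}
\label{cor:random}
Let $M$ be an NPC space of diameter at most $1$. Suppose that $f^*\in\mathcal F$ and that $r\in[n^{-1/2},1]$ satisfies \eqref{eq:entropy} with $H=H_{\mathcal F}$. Then, whatever the law of $X$, any measurable least squares estimator $\hat f\in\mathcal F$ satisfies
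\[\esp\,d^2(\hat f(X),f^*(X))\le Cr^2\ln^8n.\]
In particular, suppose that $H_{\mathcal F}(\gamma)\le a\gamma^{-q}$ for $\gamma\in[1/n,1]$, where $1\le a\le n$ and $q>0$. Then one can take
\[r^2=\max\big\{(a/n)^{2/(2+q)},\,(a/n)^{1/q}\big\}.\]
\end{cor}

\subsection{Online regression against Lipschitz maps}
\label{subsec:online}

For Lipschitz classes, we can remove both the stochastic assumptions and the logarithmic factors. Let $(\X,\rho)$ be any metric space, and let $M$ be an NPC space contained in the ball of radius $1$ around some $o\in M$. At each round $t\le T$, an adversary reveals $x_t\in\X$, the forecaster predicts $\hat y_t\in M$, and the adversary reveals $y_t\in M$. Let $R_T(\X,M)$ be the minimax value of
\[\sum_{t=1}^Td^2(\hat y_t,y_t)-\inf_f\sum_{t=1}^Td^2(f(x_t),y_t),\]
where $f$ ranges over the $1$-Lipschitz maps $\X\to M$. Let $\mathbb B$ be the unit ball of $\ell_2$, and set
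\[\Gamma_T(\X):=\sup\,\ln\det\big(I+K^{1/2}\big),\qquad K=\big(\langle\psi(x_s),\psi(x_t)\rangle\big)_{s,t\le T},\]
where the supremum is over $x_1,\dots,x_T\in\X$ and $1$-Lipschitz maps $\psi:\X\to\mathbb B$.

\begin{thm}
\label{thm:online}
For all $\X$, $M$ and $T$ as above,
\[R_T(\X,M)\le52\,\Gamma_T(\X)\qquad\mbox{and}\qquad R_T(\X,\mathbb B)\ge\tfrac12\,\Gamma_T(\X).\]
In particular, $R_T(\X,M)\le104\,R_T(\X,\mathbb B)$.
\end{thm}

The forecaster minimizes the past loss plus a network energy. In a Euclidean space, this is the exponentially weighted average forecaster whose prior is a Gaussian free field. The variational form still makes sense in $M$, where that prior is not available. Its analysis is a metric version of the ridge regression identity of \citet{ZK13}. The conductances are chosen by a duality argument in the spirit of \citet{DLM90}, and the lower bound uses an orthogonal adversary as in \citet{ABRT08}.

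\begin{rem}
Suppose that, for every $k$, $\X$ is covered by $k$ balls of radius $\epsilon_k=O(k^{-1/q})$. The vectors $\psi(x_t)$ are then within $\epsilon_k$ of a $k$-dimensional subspace, so the $2k$-th eigenvalue of $K$ is at most $T\epsilon_k^2/k$. Hence $\Gamma_T$ is $O(T^{q/(q+2)})$ for $q<2$, $O(\sqrt T\ln T)$ for $q=2$, and $O(T^{1-1/q})$ for $q>2$. These are the exponents found for real outcomes by \citet{RS14}. The online-to-batch conversion of \citet{Par20} turns the upper bound into an excess risk $O(\Gamma_{n+1}/n)$ with respect to the best Lipschitz map, for any law of $(X,Y)$.
\end{rem}

\subsection{Discussion: On specific models}
\label{subsec:examples}

The rates below follow from Corollary \ref{cor:random}. They are stated up to powers of $\ln n$, and hold uniformly over all designs and all NPC spaces of diameter at most $1$.

\begin{exm}[H\"older maps]
Let $\mathcal F$ consist of the maps $f:[0,1]^p\to M$ with $d(f(x),f(x'))\le|x-x'|^s$, where $0<s\le1$. Their shadows satisfy the same condition, so $H_{\mathcal F}(\gamma)=O(\gamma^{-p/s})$. The rate is $\max\{n^{-2s/(2s+p)},n^{-s/p}\}$.
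\end{exm}

\begin{exm}[Bounded variation]
For maps $\R\to M$ of total variation at most $1$, we have $H_{\mathcal F}(\gamma)\le C\gamma^{-1}\ln(n/\gamma)$. The rate is $n^{-2/3}$.
\end{exm}

\begin{exm}[Regression trees]
For trees on $\R^p$ with $k$ leaves, axis-parallel splits and arbitrary leaf values in $M$, we have $H_{\mathcal F}(\gamma)\le Ck\ln(np/\gamma)$. The rate is $k\ln(2p)/n$.
\end{exm}

\begin{exm}[Learned features]
Let $\mathcal F$ consist of the maps $g\circ h$, where $g:[-1,1]\to M$ is $1$-Lipschitz and $h$ ranges over a class of $[-1,1]$-valued functions with supremum-norm entropy $H_0$, such as a class of neural networks. Then $H_{\mathcal F}(\gamma)\le H_0(\gamma/2)+C/\gamma$. For the single-index model $g(\langle w,x\rangle)$, with $w$ and $x$ in the unit ball of $\R^p$, the rate is $n^{-2/3}+p/n$.
\end{exm}

\subsection{Discussion: On optimality}
\label{subsec:opt}

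Restricting the responses to a geodesic segment turns each example into its scalar version, so the scalar minimax lower bounds apply. This accounts for the exponent $2/(2+q)$.

For $q>2$, the exponent $1/q$ reflects, in the scalar case, a weakness of least squares that other estimators avoid \citep{BM93}. In the setting of Theorem \ref{thm:main}, no estimator can avoid it.

To see this, take two lines $\ell_\pm$ through the origin of the plane, at angles $\pm\alpha$ with the first axis, and glue two half-planes along each. The unit ball of the resulting space is NPC by Reshetnyak's gluing theorem, and rescaling it to diameter $1$ only affects constants. Let $\mu_\pm$ give mass $1/2$ to $(\sin\alpha,0)$, and mass $1/4$ to the point at height $1$ above the origin in each half-plane glued along $\ell_\pm$. By symmetry, the barycenters of $\mu_\pm$ and of their average lie in the plane. There,
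\[\int d^2(w,\cdot)\,\mathrm d\mu_\pm=|w|^2+d(w,\ell_\pm)-w_1\sin\alpha+\mathrm{const}.\]
So $\mu_\pm$ has barycenter $b_\pm\in\ell_\pm$ with $|b_\pm|=\frac12\sin\alpha\cos\alpha$, and $d(b_+,b_-)\le\alpha^2$. The average of $\mu_+$ and $\mu_-$ has barycenter $0$, because $d(w,\ell_+)+d(w,\ell_-)\ge2|w_1|\sin\alpha$.

Now take a regular grid of $n$ points in $[0,1]^p$, and $\alpha^2=n^{-s/p}$. Every map from the grid to $\{b_+,b_-\}$ extends to an $s$-H\"older map. If the signs are drawn at random, the data have the same law as under the average measure, for which $b=0$. Every estimator therefore has risk at least of order $n^{-s/p}$ in one of the two cases.

We have not optimized the logarithmic factors. We do not know whether the shadow controls the online regret of an arbitrary class with the same exponents.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:network}}

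Let $z^t$ be the geodesic from $z^*$ to $z$. Applying \eqref{eq:geod} to each term of $E$ gives
\[F(z^*)\le F(z^t)\le(1-t)F(z^*)+tF(z)-t(1-t)Q(\Delta).\]
Rearrange, divide by $t$, and let $t\to0$.

\subsection{Proof of Lemma \ref{lem:env}}

Let $w$ be the minimizer defining $P_t(p,\hat\nu)$. Let $w'$ be the minimizer after the first draw $y_1$ is replaced by an independent copy. Each of the two objectives increases by at least $d^2(w,w')/t$ when evaluated at the minimizer of the other. Adding these inequalities and using \eqref{eq:quad} gives $2d^2(w,w')/t\le2d(w,w')/m$, so $d(w,w')\le t/m$. Hence
\[\esp\int d^2(w,\cdot)\,\mathrm d\nu=\esp\,d^2(w',y_1)\le\esp\,d^2(w,y_1)+\frac{2t}m=\esp\int d^2(w,\cdot)\,\mathrm d\hat\nu+\frac{2t}m.\]
Adding $\esp\,d^2(w,p)/t$ proves the first statement.

For the second, let $w$ be the minimizer defining $P_t(p,\nu)$, and let $\delta=d(w,p)$. By \eqref{eq:quad}, the function $d^2(w,\cdot)-d^2(p,\cdot)$ has oscillation at most $2\delta$. Using $w$ as a candidate, we get
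\[P_{(1+1/L)t}(p,\nu')\le P_t(p,\nu)+\int d^2(p,\cdot)\,\mathrm d(\nu'-\nu)+2\delta\|\nu-\nu'\|-\frac{\delta^2}{(L+1)t}.\]
It remains to maximize over $\delta$.

\subsection{Proof of Lemma \ref{lem:part}}

If $\gamma\ge1/4$, the trivial partition suffices. Otherwise, fix a minimal $\gamma$-cover of the shadow, and let $\theta\in\Theta$.

Let $\mathcal N$ be a maximal subset of $\{\theta_1,\dots,\theta_n\}$ whose pairwise distances exceed $2\gamma$. The functions $d(\cdot,\mathcal N')$, for non-empty $\mathcal N'\subset\mathcal N$, give elements of the shadow at mutual distances greater than $2\gamma$. Thus $2^{|\mathcal N|}-1\le e^{H_\Theta(\gamma)}$, and $|\mathcal N|\le1+2H_\Theta(\gamma)$.

We split $\mathcal N$ into coloured clusters. To create one colour, declare all uncoloured points available. Pick an available point, and let $B_k$ be the set of available points within $8\gamma k$ of it. The least $k\ge0$ with $|B_{k+1}|\le2|B_k|$ satisfies $k\le L-1$. Make $B_k$ a cluster, declare $B_{k+1}$ unavailable, and repeat until no point is available. This colours at least half of the uncoloured points, so $L$ colours suffice. Clusters have diameter at most $16(L-1)\gamma$, and clusters of the same colour are more than $8\gamma$ apart.

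Give the clusters distinct names in $\{0,1\}^L$. For a colour $c$, a position $k\le L$ and a bit $e$, let $\varphi_{c,k,e}$ be the distance to the union of the clusters of colour $c$ whose name has $k$-th bit $e$. If there is no such cluster, set $\varphi_{c,k,e}=1$. Choose an element $v_{c,k,e}$ of the cover within $\gamma$ of $(\varphi_{c,k,e}(\theta_i))_i$.

Call a pair $(c,\sigma)$, with $\sigma\in\{0,1\}^L$, eligible for $i$ if $v_{c,k,\sigma_k}(i)\le3\gamma$ for all $k$. Some cluster is within $2\gamma$ of $\theta_i$, and its colour and name form an eligible pair. Conversely, let $(c,\sigma)$ be eligible. For each $k$, some cluster of colour $c$ with $k$-th bit $\sigma_k$ is within $4\gamma$ of $\theta_i$. At most one cluster of colour $c$ is that close, so its name is $\sigma$.

Partition the indices according to their lexicographically first eligible pair. There are at most $|\mathcal N|$ cells, and $\theta$ has diameter at most $16L\gamma$ on each. The partition is determined by $2L^2$ elements of the cover, which gives the bound on $|\mathbb A|$.

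\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: reduction to finite supports.}
It suffices to treat the case where each $\mu_i$ has at most $n^2$ atoms. Indeed, generate $Y_i$ by drawing $n^2$ independent points from $\mu_i$ and selecting one uniformly. Conditionally on the points drawn, the finite case gives \eqref{eq:main} with each $b_i$ replaced by the empirical barycenter $\hat b_i$. We have $\esp\,d^2(\hat b_i,b_i)\le2/n^2$ \citep[Theorem 3]{BS25}. So replacing $\hat b$ by $b$ changes each expectation in \eqref{eq:main} by at most $3$.

From now on, all random variables take finitely many values. We write $I(\cdot\,;\cdot)$ for mutual information. Since the $Y_i$ are independent, any $W$ satisfies
\begin{equation}
\label{eq:super}
\sum_iI(W;Y_i)\le I(W;Y)\le2n\ln n.
\end{equation}

\paragraph{Step 2: the networks.}
Set
\[V:=nr^2\ge1,\qquad D:=\esp\,\dd^2(\hat\theta,b),\qquad J:=\lfloor\log_2(1/r)\rfloor\le L-1,\qquad\delta_j:=16Lr2^{-j}.\]
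Let $\varepsilon\in(0,1]$ be a parameter to be chosen at the end.

For $0\le j\le J$, \eqref{eq:entropy} gives $H_\Theta(r2^{-j})\le V4^j$. Lemma \ref{lem:part} then provides a partition $\A_j$, which is a function of $Y$, with at most $3V4^j$ cells. On each cell, $\hat\theta$ has diameter at most $\delta_j$. These partitions need not be nested. Let
\[R:=\lceil\dd^2(\hat\theta,b)\rceil,\qquad S_j:=(R,\A_0,\dots,\A_j).\]
The Shannon entropy of $S_j$ satisfies
\begin{equation}
\label{eq:entS}
\mathrm{Ent}(S_j)\le\ln(n+1)+2L^2V\sum_{l\le j}4^l\le4L^2V4^j.
\end{equation}
Let $\mathcal C_j$ be the set of $z\in M^n$ such that $\dd^2(z,b)\le R$ and, for each $l\le j$, $z$ has diameter at most $\delta_l$ on every cell of $\A_l$. This set is closed, convex and determined by $S_j$. It contains $\hat\theta$, and $\mathcal C_j\subset\mathcal C_{j-1}$.

Let $n_i$ be the size of the cell of $\A_0$ containing $i$. In each cell of $\A_l$, choose as representative the least index $v$ that maximizes $n_v$. Let $\pi_l(i)$ be the representative of the cell of $i$, so that $n_{\pi_l(i)}\ge n_i$. Define
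\[E_j(z):=\frac1{r^2}\sum_{l=1}^j\ \sum_{v\in\mathrm{range}(\pi_l)}d^2(z_v,z_{\pi_{l-1}(v)})+\varepsilon\sum_{i=1}^nd^2(z_{\pi_0(i)},b_i).\]
For $z\in\mathcal C_j$,
\begin{equation}
\label{eq:energy}
E_j(z)\le\frac1{r^2}\sum_{l=1}^j3V4^l\delta_{l-1}^2+2\varepsilon(R+n\delta_0^2)\le CL^3V+2\varepsilon R.
\end{equation}

Let $Q_j$ be the quadratic form that Lemma \ref{lem:network} associates with $E_j$. Consider the path $v_j=\pi_j(i)$, $v_{l-1}=\pi_{l-1}(v_l)$. It has at most $L$ edges, and its endpoint satisfies $n_{v_0}\ge n_i$. The Cauchy--Schwarz inequality along this path gives
\begin{equation}
\label{eq:resist}
\Delta_{\pi_j(i)}^2\le\omega_iQ_j(\Delta),\qquad\mbox{where }\omega_i:=Lr^2+\frac1{\varepsilon n_i}.
\end{equation}
The $\omega_i$ are determined by $S_0$, and
\begin{equation}
\label{eq:sumresist}
\sum_i\omega_i\le LV+3V/\varepsilon.
\end{equation}
Finally, set $a_J:=0$ and $a_{j-1}:=(1+1/L)(a_j+1)$, so that $a_j\le eL$. Define
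\[t_{j,i}:=4^{-j}+a_j\omega_i,\qquad h:=128L^2V.\]

\paragraph{Step 3: states.}
A \emph{$j$-state} is a random triple $(W,z,u)$, defined jointly with $Y$, such that:
\begin{itemize}
\item $S_j$, $z$ and $u$ are functions of $W$, with $z\in\mathcal C_j$ and $u\in M^n$;
\item $I(W;Y)\le h4^j$.
\end{itemize}
We call it \emph{light} if $I(W;Y)\le h4^{j-1}$. Its cost is
\[\Phi_j(z,u):=\esp\left[\dd^2(u,Y)-\dd^2(b,Y)+\sum_{i=1}^n\frac{d^2(u_i,z_{\pi_j(i)})}{t_{j,i}}\right].\]
Since $V4^J>n/4$, \eqref{eq:super} shows that $(Y,\hat\theta,\hat\theta)$ is a light $J$-state. Its cost $\Phi^*$ satisfies
\begin{equation}
\label{eq:start}
\Phi^*\le\esp\big[\dd^2(\hat\theta,Y)-\dd^2(b,Y)\big]+CL^2V.
\end{equation}

At the other end, let $(W,z,u)$ be a $0$-state, and let $\nu_i$ be the law of $Y_i$ given $W$. By \eqref{eq:quad} and \eqref{eq:var},
\[\int\big(d^2(u_i,\cdot)-d^2(b_i,\cdot)\big)\,\mathrm d\nu_i\ge d^2(u_i,b_i)-2d(u_i,b_i)\|\nu_i-\mu_i\|\ge\tfrac12d^2(u_i,b_i)-2\|\nu_i-\mu_i\|^2.\]
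Pinsker's inequality and \eqref{eq:super} then give
\begin{equation}
\label{eq:base}
\Phi_0(z,u)\ge\tfrac12\esp\,\dd^2(u,b)-h.
\end{equation}

\paragraph{Step 4: passing to a coarser scale.}
The next lemma is the core of the proof.

\begin{lem}
\label{lem:step}
Let $B:=C(L^3V+L^2V/\varepsilon+\varepsilon D)$, with $C$ large enough. For every $j$-state $(W,z,u)$ with $1\le j\le J$, there is a light $(j-1)$-state $(W',z',u')$ such that $W'$ is independent of $Y$ given $W$, and
\[\max\big\{\Phi_{j-1}(z',u'),\ \Phi_{j-1}(z,u)\big\}\le\Phi_j(z,u)+B.\]
\end{lem}

\begin{proof}
Let $\nu_i$ be the law of $Y_i$ given $W$. Set $\sigma:=\esp\,\dd^2(b,Y)$ and
\[m_i:=\lceil4^{-j}/\omega_i\rceil,\qquad t'_i:=t_{j,i}+m_i\omega_i,\qquad t''_i:=(1+1/L)t'_i.\]
Since $L\ge2$, the definitions give
\begin{equation}
\label{eq:t}
t'_i\le2\cdot4^{-j}+(a_j+1)\omega_i,\qquad t'_i/m_i\le CL\omega_i,\qquad t''_i+4^{-j}\le t_{j-1,i}.
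\end{equation}

\emph{The artificial sample.} Given $W$, run $n$ independent rounds, independently of $Y$. Each round selects the index $i$ with probability $1/(32nm_i)$, and selects nothing with the remaining probability. If round $k$ selects $i$, draw $m_i$ independent points from $\nu_i$, let $\hat\nu_k$ be their empirical measure, and set
\[g_k(\zeta):=m_iP_{t_{j,i}}(\zeta_{\pi_j(i)},\hat\nu_k),\qquad\zeta\in M^n.\]
If it selects nothing, set $g_k:=0$. Let $F_k:=E_j+g_1+\dots+g_k$. Let $z^k$ be a minimizer of $F_k$ on $\mathcal C_j$, chosen as a function of $S_j$ and the first $k$ rounds.

\emph{The loss of the forecaster.} Suppose that round $k$ selects $i$, and let $v=\pi_j(i)$. By Lemma \ref{lem:network}, \eqref{eq:resist} and \eqref{eq:series},
\[F_k(z^k)-F_{k-1}(z^{k-1})\ge\frac{d^2(z^k_v,z^{k-1}_v)}{\omega_i}+g_k(z^k)\ge m_iP_{t'_i}(z^{k-1}_v,\hat\nu_k).\]
If it selects nothing, the left-hand side is zero. Conditioning on $W$ and the earlier rounds, the first part of Lemma \ref{lem:env} gives
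\[\esp\big[F_k(z^k)-F_{k-1}(z^{k-1})\big]\ge\frac1{32n}\esp\sum_i\left(P_{t'_i}(z^{k-1}_{\pi_j(i)},\nu_i)-\frac{2t'_i}{m_i}\right).\]
On the other hand, $F_0\ge0$. Using $u_i$ as a candidate in $g_k(z)$, we also have
\[\esp F_n(z^n)\le\esp F_n(z)\le\esp E_j(z)+\tfrac1{32}\big(\Phi_j(z,u)+\sigma\big).\]
Summing over the rounds, we find a deterministic $k$ such that $z':=z^{k-1}$ satisfies
\begin{equation}
\label{eq:goodround}
\esp\sum_iP_{t'_i}(z'_{\pi_j(i)},\nu_i)\le\Phi_j(z,u)+\sigma+32\,\esp E_j(z)+2\,\esp\sum_i\frac{t'_i}{m_i}.
\end{equation}

\emph{The information kept.} Let $W'$ consist of $S_j$ and the first $k-1$ rounds. It determines $z'\in\mathcal C_j\subset\mathcal C_{j-1}$. Compare the law of one round given $W$ with the law obtained by drawing from $\mu_i$ in place of $\nu_i$. The latter depends only on $S_0$. The expected Kullback--Leibler divergence between the two is
\[\esp\sum_i\frac{m_i\,\mathrm{KL}(\nu_i\|\mu_i)}{32nm_i}=\frac1{32n}\sum_iI(W;Y_i).\]
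By data processing, the chain rule, \eqref{eq:super} and \eqref{eq:entS},
\[I(W';Y)\le I(W';W)\le\mathrm{Ent}(S_j)+\tfrac1{32}I(W;Y)\le h4^{j-2}.\]

\emph{Forgetting $W$.} Let $\nu'_i=\esp[\nu_i|W']$, which is the law of $Y_i$ given $W'$. Let $u'_i$ be the minimizer defining $P_{t''_i}(z'_{\pi_j(i)},\nu'_i)$. Then $(W',z',u')$ is a light $(j-1)$-state.

Apply the second part of Lemma \ref{lem:env}. Its integral term has mean zero, because $z'_{\pi_j(i)}$ is a function of $W'$. We obtain
\begin{equation}
\label{eq:forget}
\esp\left[\dd^2(u',Y)+\sum_i\frac{d^2(u'_i,z'_{\pi_j(i)})}{t''_i}\right]\le\esp\sum_iP_{t'_i}(z'_{\pi_j(i)},\nu_i)+(L+1)\,\esp\sum_it'_i\|\nu_i-\nu'_i\|^2.
\end{equation}
By Pinsker's inequality, $2\esp\|\nu_i-\nu'_i\|^2\le I(W;Y_i|W')\le I(W;Y_i)$. We also have $\|\nu_i-\nu'_i\|\le1$. Applying these two bounds to the two terms that bound $t'_i$ in \eqref{eq:t}, we get
\[\esp\sum_it'_i\|\nu_i-\nu'_i\|^2\le h+CL\,\esp\sum_i\omega_i.\]
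Now use \eqref{eq:energy}, \eqref{eq:sumresist}, \eqref{eq:t}, \eqref{eq:goodround} and $\esp R\le D+1$. They show that the right-hand side of \eqref{eq:forget} is at most $\Phi_j(z,u)+\sigma+B/2$.

\emph{Changing the partition.} Since $z'\in\mathcal C_j$, we have $d(z'_{\pi_j(i)},z'_{\pi_{j-1}(i)})\le3\delta_j$. By \eqref{eq:series} and \eqref{eq:t},
\[\frac{d^2(u'_i,z'_{\pi_{j-1}(i)})}{t_{j-1,i}}\le\frac{d^2(u'_i,z'_{\pi_j(i)})}{t''_i}+9\cdot4^j\delta_j^2.\]
Summed over $i$, the last term is at most $CL^2V\le B/2$. This proves the bound on $\Phi_{j-1}(z',u')$. The same inequality holds for $(z,u)$, and $t''_i\ge t_{j,i}$, which proves the bound on $\Phi_{j-1}(z,u)$.
\end{proof}

\paragraph{Step 5: conclusion.}
Let $G:=h+JB$. By iterating Lemma \ref{lem:step} and using \eqref{eq:base}, we see that every state, at every level, has cost at least $-G$.

Now iterate the lemma from $(Y,\hat\theta,\hat\theta)$. This gives light $j$-states $(W^{(j)},z^{(j)},u^{(j)})$, for $j=J,\dots,0$, with costs at most $\Phi^*+(J-j)B$.

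Fix $j\ge1$, and let $(\bar z,\bar u)$ be the midpoint of $(z^{(j)},u^{(j)})$ and $(z^{(j-1)},u^{(j-1)})$. It is a function of $\bar W:=(W^{(j)},W^{(j-1)})$, and $\bar z\in\mathcal C_{j-1}$. By conditional independence,
\[I(\bar W;Y)=I(W^{(j)};Y)\le h4^{j-1}.\]
So $(\bar W,\bar z,\bar u)$ is a $(j-1)$-state. Applying \eqref{eq:geod} to each term of its cost, and using both bounds of Lemma \ref{lem:step}, we get
\[-G\le\Phi_{j-1}(\bar z,\bar u)\le\Phi^*+JB-\tfrac14\esp\,\dd^2(u^{(j)},u^{(j-1)}).\]
Hence $\esp\,\dd^2(u^{(j)},u^{(j-1)})\le4(\Phi^*+2G)$. By \eqref{eq:base}, $\esp\,\dd^2(u^{(0)},b)$ obeys the same bound. Since $u^{(J)}=\hat\theta$ and $J+1\le L$, the triangle inequality gives
\[D\le4L^2(\Phi^*+2G)\le4L^2\Phi^*+C_1\big(L^6V+L^5V/\varepsilon+\varepsilon L^3D\big)\]
for a universal $C_1\ge1$. Taking $\varepsilon=1/(2C_1L^3)$ yields $D\le8L^2\Phi^*+CL^8V$. Together with \eqref{eq:start}, this proves \eqref{eq:main}.

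\subsection{Proof of Corollary \ref{cor:random}}

Fix $x_1,\dots,x_{2n}$, and write $b_i=f^*(x_i)$. For $f\in\mathcal F$, write $e_i=d(f(x_i),b_i)$. Apply Lemma \ref{lem:part} to these $2n$ points with $\gamma=r$, and let $\delta=16(L+1)r$.

In each cell $A$ of the partition associated with $f$, choose an index $i_A$ that minimizes $e_i$. For $i\in A$, set
\[v_i:=r\lceil e_{i_A}/r\rceil+d(b_{i_A},b_i)\in[0,3].\]
The triangle inequality gives $e_i\le v_i+\delta$ and $v_i\le3e_i+2\delta$. Therefore
\begin{equation}
\label{eq:ghost}
\sum_{i>n}e_i^2\le108\sum_{i\le n}e_i^2+50n\delta^2+2\sum_{i\le n}\big(v_{n+i}^2-3v_i^2\big).
\end{equation}
The vector $v$ is determined by the partition, together with one index and one rounded distance for each of at most $3nr^2$ cells. So, as $f$ varies, $v$ ranges over a set $\mathbb V$ with $\ln|\mathbb V|\le CL^2nr^2$.

Now exchange $i$ and $n+i$ with probability $1/2$, independently for each $i\le n$. With $\alpha=v_i^2$ and $\beta=v_{n+i}^2$, the $i$-th term of the last sum in \eqref{eq:ghost} becomes
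\[\xi_i=-(\alpha+\beta)\pm2(\alpha-\beta).\]
Since $(\alpha-\beta)^2\le9(\alpha+\beta)$, we have $\esp\,e^{\xi_i/18}\le1$. Hence $\esp\max_{v\in\mathbb V}\sum_i\xi_i\le18\ln|\mathbb V|$.

Apply this to the sample together with an independent copy, whose joint law is invariant under the exchanges. We obtain
\[n\,\esp\,d^2(\hat f(X),f^*(X))\le108\,\esp\sum_{i\le n}d^2(\hat f(X_i),f^*(X_i))+CL^2nr^2.\]
Theorem \ref{thm:main}, applied conditionally on the design, bounds the right-hand side. The last statement follows by checking \eqref{eq:entropy} at $\gamma=r$ when $q\le2$, and at $\gamma=r^2$ when $q\ge2$.

\subsection{Proof of Theorem \ref{thm:online}}

\paragraph{Step 1: reduction to $T$ covariates.}
Replacing $\rho$ by $\min\{\rho,2\}$ changes neither class of Lipschitz maps. If $|\X|\le T$, let $\mathcal N=\X$.

Otherwise, choose $\mathcal N=\{p_1,\dots,p_T\}$ greedily, taking each point at distance from the previous ones at least half the supremum of such distances. Let $\epsilon=\sup_x\rho(x,\mathcal N)\le2$. The points of $\mathcal N$ are $\epsilon/2$-separated. So, with $(e_t)$ orthonormal, the map
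\[\psi(x)=\sum_t(\epsilon/4-\rho(x,p_t))_+\,e_t\]
is $1$-Lipschitz. Hence $\Gamma_T\ge T\ln(1+\epsilon/4)\ge\epsilon T/5$. Replacing each $x_t$ by a nearest point of $\mathcal N$ changes the loss of a comparator by at most $4\epsilon T\le20\Gamma_T$. It remains to bound the minimax regret by $32\Gamma_T$ when all $x_t$ lie in $\mathcal N$.

\paragraph{Step 2: the forecaster.}
Fix a finite set $\X'$ with $\mathcal N\subset\X'\subset\X$. For non-negative conductances $c$ and $g:\X'\to M$, let
\[E_c(g):=\sum_{\{x,x'\}}c_{xx'}d^2(g(x),g(x'))+\sum_xc_xd^2(g(x),o),\qquad
|c|:=\sum_{\{x,x'\}}c_{xx'}\rho^2(x,x')+\sum_xc_x.\]
Every comparator satisfies $E_c(f)\le|c|$. Let $\Lambda_c$ be the matrix of the quadratic form that Lemma \ref{lem:network} associates with $E_c$. We only consider $c$ for which $\Lambda_c$ is positive definite.

Let $F_t(g):=E_c(g)+\sum_{s\le t}d^2(g(x_s),y_s)$. The forecaster predicts $\hat y_t=g(x_t)$, where $g$ minimizes $F_{t-1}$. Let $N_t$ be the diagonal matrix that counts the occurrences of each point among $x_1,\dots,x_t$. Let $\omega_t$ be the $(x_t,x_t)$ entry of $(\Lambda_c+N_{t-1})^{-1}$. By Lemma \ref{lem:network} and \eqref{eq:series},
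\[\min F_t-\min F_{t-1}\ge\frac{d^2(\hat y_t,y_t)}{1+\omega_t}\ge d^2(\hat y_t,y_t)-4\ln(1+\omega_t).\]
We have $1+\omega_t=\det(\Lambda_c+N_t)/\det(\Lambda_c+N_{t-1})$. Summing over $t$, the regret is at most $4\Psi(c,N_T)$, where
\[\Psi(c,N):=|c|+\ln\frac{\det(\Lambda_c+N)}{\det\Lambda_c}=|c|+\int_0^1\tr\big(N(\Lambda_c+sN)^{-1}\big)\,\mathrm ds.\]

\paragraph{Step 3: choice of the conductances.}
The function $\Psi$ is concave and increasing in $N$, and convex in $c$. Let $N$ range over the non-negative diagonal matrices of trace $T$ supported on $\mathcal N$. By Sion's minimax theorem, the minimax regret is at most $4\inf_c\Psi(c,N)$ for some such $N$. After increasing its entries, we may assume that they are integers with sum $2T$. Then $N$ counts a sequence of $2T$ points of $\mathcal N$.

For $\eta>0$, let $N_\eta=N+\eta I$. The function $\Psi(\cdot,N_\eta)$ tends to infinity when $|c|\to\infty$ or $\Lambda_c$ becomes singular, so it has a minimizer $c$. Set
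\[K:=\Lambda_c^{-1}-(\Lambda_c+N_\eta)^{-1}\succeq0.\]
The first-order conditions read
\[K_{xx}+K_{x'x'}-2K_{xx'}\le\rho^2(x,x'),\qquad K_{xx}\le1,\qquad|c|=\tr(\Lambda_cK).\]
Thus $K$ is the Gram matrix of a $1$-Lipschitz map $\X'\to\mathbb B$.

Let $\tau_k$ be the eigenvalues of $N_\eta^{1/2}\Lambda_c^{-1}N_\eta^{1/2}$. Those of $N_\eta^{1/2}KN_\eta^{1/2}$ are $\kappa_k=\tau_k^2/(1+\tau_k)$, and $1+\tau_k\le(1+\sqrt{\kappa_k})^2$. Hence
\[\Psi(c,N_\eta)=\sum_k\left(\frac{\tau_k}{1+\tau_k}+\ln(1+\tau_k)\right)\le4\sum_k\ln(1+\sqrt{\kappa_k}).\]
Let $\eta\to0$ along a subsequence on which $K$ converges. The non-zero eigenvalues of $N^{1/2}KN^{1/2}$ are those of the Gram matrix $\tilde K$ of the sequence counted by $N$. So the minimax regret is at most $16\ln\det(I+\tilde K^{1/2})$.

This holds for every finite $\X'\supset\mathcal N$, with a map that is $1$-Lipschitz on $\X'$. There are finitely many sequences of length $2T$ in $\mathcal N$, and $[-1,1]^{\X\times\X}$ is compact. Passing to a limit of the Gram matrices as $\X'$ increases, we obtain the same bound with a Hilbert-valued map that is $1$-Lipschitz on all of $\X$. After projecting onto the span of the image of $\mathcal N$, we may take its values in $\mathbb B$. The minimax regret is therefore at most $16\Gamma_{2T}$.

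Finally, $\tr\,\phi(A+A')\le\tr\,\phi(A)+\tr\,\phi(A')$ for $A,A'\succeq0$ and concave $\phi$ with $\phi(0)=0$ \citep{Rot67}. Apply this with $\phi(\kappa)=\ln(1+\sqrt\kappa)$ to the two halves of $\sum_{t\le 2T}\psi(x_t)\otimes\psi(x_t)$. It gives $\Gamma_{2T}\le2\Gamma_T$, which proves the upper bound.

\paragraph{Step 4: the lower bound.}
Fix $x_1,\dots,x_T$, $\psi$ and $K$ as in the definition of $\Gamma_T$. After composing $\psi$ with an orthogonal projection and an isometry, we may assume that it takes values in $\R^T$ and that $\psi(x_t)=K^{1/2}e_t$.

Let $v_t=(I+K^{1/2})e_t$, so that $|v_t|\le2$. Let $\sigma_t$ be the distance from $v_t$ to the span of $v_1,\dots,v_{t-1}$. Then $\prod_t\sigma_t=\det(I+K^{1/2})$.

The adversary builds a linear isometry $U:\R^T\to\ell_2$ one step at a time. After seeing $\hat y_t$, it maps the $t$-th Gram--Schmidt vector of $(v_s)$ to a unit vector orthogonal to $\hat y_t$ and to its earlier choices. It then plays $y_t=Uv_t/2\in\mathbb B$. The forecaster loses at least $\sigma_t^2/4$, while the comparator $U\psi/2$ loses $1/4$. The regret is therefore at least
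\[\frac14\sum_t(\sigma_t^2-1)\ge\frac14\sum_t\ln\sigma_t^2=\frac12\ln\det(I+K^{1/2}).\]

\end{document}
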